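# A Short Convergence Proof for Alternate Minimization, with Application to Best Subset Selection in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we give a short proof of the convergence result of Di Gangi, Lapucci, Schoen and Sortino for alternate minimization of a Gaussian likelihood with a finite-valued penalty. The result covers finite termination, optimality over the visited penalty values and a bound on the optimality gap, with all subproblems solved exactly. We derive everything from the optimality inequality of one subproblem and from $e^x\ge 1+x$. The tie-breaking assumption and the Taylor expansion of the original proof are not needed, and the loss may be any positive function.

If the starting point is the best fit for its penalty value and comes with its own variance estimate, the statement holds as originally written, the gap bound being asserted whenever its logarithm can be defined. For other inputs the first iteration must count as initialization. An example shows that both qualifications are necessary.

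**Keywords:** Alternate Minimization, Subset Selection, Information Criteria, Finite Termination

## 1 Introduction

In this paper we revisit the analysis of the Alternate Minimization (AM) algorithm of [1]. The algorithm selects a regression model according to an information criterion by alternating a penalized least squares fit with an update of the noise variance.

### Earlier work

Information criteria were minimized by conic integer programming in [5] and by fractional integer programming in [2]. Both papers work with the exponential of the criterion, as we shall, and [2] bounds the number of steps of a Newton method by the number of model sizes. Alternating between coefficients and noise level also underlies the scaled Lasso [7], whose convergence follows from convexity. Asymptotic results for inexact alternation with cardinality penalties are given in [4].

The guarantees for AM are collected in [1, Proposition 1], and we know of no proof other than the one given there. It first shows that the objective does not increase. It then argues that a repeated penalty value forces a stretch of constant objective values, and excludes such stretches by an assumption on how ties are broken. The gap is estimated separately, through two-sided bounds on a ratio of residuals and a Taylor expansion with Lagrange remainder.

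### Outline of the contributions of this paper

Our proof rests on the function $\varphi(x)=(1+x)e^{-x}$. If the penalty drops by $Nx$, where $N$ is the sample size, $\varphi(x)$ bounds the ratio of the exponentiated objectives. It does so from above along an iteration, and from below for a move away from the final point. The two consequences are as follows.

- Since $\varphi(x)<1$ for $x\neq0$, descent is *strict* until the algorithm stops. The analysis of constant stretches disappears, together with the assumption on ties.
- Since $\varphi(x)>1-x^2$ for $0<|x|<1$, the gap bound follows without any expansion.

Both inequalities are instances of $e^y>1+y$ for $y\ne 0$.

Obtaining strict descent from a tangent line is a standard device for majorization-minimization methods [3,6]. Two elementary observations also appear in [1, (17) and (21)]: an iterate is the best fit for its penalty value, and the residual at the optimum satisfies a linear lower bound. We derive all of these below, and no external result is used.

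Section 2 describes the problem and the algorithm. Section 3 contains the statement, the proof and an example which delimits the statement.

## 2 Best Subset Selection by Alternate Minimization

Let $N>0$, let $D$ be a nonempty set and let $S\subset\mathbb R$ be finite. Given $R:D\to(0,+\infty)$ and $g:D\to S$, consider the problem

$$\min_{\beta\in D}\; f(\beta)=N\log\frac{R(\beta)}{N}+g(\beta). \tag{1}$$

Up to a constant, this is what remains of $N\log\sigma^2+R(\beta)/\sigma^2+g(\beta)$ after minimizing over $\sigma$.

In [1], $D$ is a Euclidean space and $R$ is a convex quadratic function; an intercept can be treated as a component of $\beta$. For subset selection among $P$ features, $R$ is the residual sum of squares and $g(\beta)=\alpha\|\beta\|_0$. The choices $\alpha=2$ and $\alpha=\log N$ give AIC and BIC.

> **Algorithm 1** (AM [1])
>
> **Input:** $\beta^0\in D$, $\sigma_0>0$. For $k=1,2,\dots$:
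>
> 1. choose $\beta^k\in\arg\min_{\beta\in D}\; R(\beta)/\sigma_{k-1}^2+g(\beta)$;
> 2. set $\sigma_k^2=R(\beta^k)/N$;
> 3. if $g(\beta^k)=g(\beta^{k-1})$, set $\bar k=k$ and return $\bar\beta=\beta^k$, $\bar\sigma=\sigma_k$.

As in [1], the minimum at step 1 is taken to be attained. Any minimizer may be chosen, so we do not impose Assumption 1 of [1], which keeps the current point in case of a tie.

We write $R_k=R(\beta^k)$ and $g_k=g(\beta^k)$. A *level* is a set on which $g$ takes a given value. We call the index $k$ *fitted* if $\beta^k$ minimizes $R$ (equivalently, $f$) on its level and $\sigma_k^2=R_k/N$. Let

$$k_0=0\ \text{ if the index } 0\text{ is fitted},\qquad k_0=1\ \text{ otherwise}.$$

For instance, $k_0=0$ when the algorithm starts from the full least squares model and its variance estimate.

## 3 The Proposed Proof

The following is Proposition 1 of [1], with the role of the input and the domain of the logarithm made explicit.

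**Proposition 1** *Algorithm 1 has the following properties, however ties are broken.*

*(a) At each iteration $k$, either $g_k=g_{k-1}$ and the algorithm stops, or $g_k\neq g_h$ for all $k_0\le h<k$.*

*(b) The algorithm stops, and $\bar k-k_0\le|S|$.*

*(c) $f(\bar\beta)\le f(\beta)$ for all $\beta$ with $g(\beta)\in\{g_{k_0},\dots,g_{\bar k}\}$.*

*(d) If $\bar k=|S|+k_0$, and in particular if $\bar k=|S|+1$, then $\bar\beta$ is optimal for (1).*

*(e) Let $\bar k>k_0$, let $\beta^\star$ be optimal for (1), and let $\eta=(g(\bar\beta)-g(\beta^\star))/N$. If $\eta^2<e$, then for some $\theta\in(0,1)$*

$$0\le f(\bar\beta)-f(\beta^\star)\le-N\log\bigl(1-\eta^2\exp(\theta-1)\bigr). \tag{2}$$

For $\eta^2\ge e$, the argument of the logarithm is negative for every $\theta\in(0,1)$. Thus (e) covers every case in which (2) has a meaning.

*Proof* Let $F=R\,e^{g/N}=Ne^{f/N}$. Step 1 says that, for $k\ge1$ and all $\beta$,

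$$R(\beta)\ \ge\ R_k+\sigma_{k-1}^2\,\bigl(g_k-g(\beta)\bigr). \tag{3}$$

Taking $\beta$ with $g(\beta)=g_k$ shows that every index $k\ge k_0$ is fitted. Next, for $k>k_0$, take $\beta=\beta^{k-1}$ and put $x=(g_{k-1}-g_k)/N$. We get $R_k\le(1+x)R_{k-1}$, that is, $F(\beta^k)\le(1+x)e^{-x}F(\beta^{k-1})$. Hence

$$f(\beta^k)\le f(\beta^{k-1}),\quad\text{strictly unless } g_k=g_{k-1}. \tag{4}$$

(a) Let $g_k\ne g_{k-1}$ and $k_0\le h<k$. By (4), $f(\beta^k)<f(\beta^h)$. As $\beta^h$ minimizes $f$ on its level, $\beta^k$ lies on another level.

(b) By (a), the values $g_{k_0},g_{k_0+1},\dots$ preceding the stopping iteration are distinct elements of $S$. So there are at most $|S|$ of them.

(c) If $g(\beta)=g_h$ with $h\ge k_0$, then $f(\beta)\ge f(\beta^h)\ge f(\bar\beta)$ by (4).

(d) The distinct values $g_{k_0},\dots,g_{\bar k-1}$ exhaust $S$, and (c) applies to every $\beta$.

(e) The last two iterates minimize $R$ on the same level, so $\sigma^2_{\bar k-1}=R(\bar\beta)/N$. Then (3), with $k=\bar k$ and $\beta=\beta^\star$, reads $R(\beta^\star)\ge(1+\eta)R(\bar\beta)$. Therefore $q=F(\beta^\star)/F(\bar\beta)\in(0,1]$ satisfies

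$$q\ \ge\ (1+\eta)e^{-\eta}. \tag{5}$$

If $\eta=0$, then $q=1$ and any $\theta$ will do. Otherwise $q>1-\eta^2$: this is trivial for $|\eta|\ge1$, and follows from (5) and $e^{-\eta}>1-\eta$ for $|\eta|<1$.

As $\theta$ ranges over $(0,1)$, the number $1-\eta^2\exp(\theta-1)$ fills the interval $(1-\eta^2,\,1-\eta^2/e)$. The left end is below $q$ and the right end is positive, so the interval meets $(0,q]$. Since $f(\bar\beta)-f(\beta^\star)=-N\log q$, this proves (2). ∎

For $|\eta|<1$ the proof also gives bounds free of $\theta$:

$$f(\bar\beta)-f(\beta^\star)\ \le\ N\bigl(\eta-\log(1+\eta)\bigr)\ \le\ -N\log(1-\eta^2).$$

In subset selection $|\eta|\le\alpha P/N$. So, if $\alpha P<N$ and $\bar k>k_0$, the gap is at most $-N\log(1-\alpha^2P^2/N^2)$.

The argument also avoids two slips in the manuscript version of [1]. There the Taylor remainder lacks its factor $1/2$, and $\exp(\eta(\theta-1))$ is replaced by $\exp(\theta-1)$ in the final chain of inequalities. The corrected expansion is an exact rewriting of the right-hand side of (5), so nothing is lost by omitting it.

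Let us compare Proposition 1 with the wording of [1].

- If $k_0=0$, the condition $\bar k>k_0$ is automatic. All five properties then hold as written in [1], with (2) asserted whenever it has a meaning.
- If $k_0=1$, properties (c) and (d) are unchanged, but the first iteration serves as initialization in (a), (b) and (e). Up to $|S|+1$ iterations may be performed, as property (d) of [1] already presupposes. Under the tie-breaking rule of [1], an iteration $\bar k\ge2$ merely repeats the previous point, because the last two iterates have equal $R$ and $g$. The output is then always reached within $|S|$ iterations.

These qualifications cannot be removed: without them the statement is false or undefined, even in the setting of [1].

*Example 1* Take $N=4$, $P=1$, $X=(1,0,0,0)^T$, $Y=(1,\tfrac13,0,0)^T$ and no intercept. Then

$$R(\beta)=(\beta-1)^2+\tfrac19,\qquad g(\beta)=\alpha\|\beta\|_0,\qquad S=\{0,\alpha\}.$$

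Step 1 returns $0$ if $\alpha\sigma_{k-1}^2>1$ and $1$ if $\alpha\sigma_{k-1}^2<1$. Step 2 then gives $\sigma_k^2=5/18$ or $\sigma_k^2=1/36$, respectively. Moreover $f(0)-f(1)=4\log10-\alpha$, so $\beta^\star=1$ for $0<\alpha\le8$. No ties occur in the following runs.

- Let $\alpha=2$, $\beta^0=1$, $\sigma_0=1$. The iterates $\beta^1,\beta^2,\beta^3$ are $0,1,1$. Thus $g_2=g_0\ne g_1$ and $\bar k=|S|+1$, so $k_0$ cannot be replaced by $0$ in (a) or (b).
- Let $\alpha=2$, $\beta^0=0$, $\sigma_0=1$. The algorithm stops at $\bar k=k_0=1$ with $\bar\beta=0$ and $\eta=-1/2$. The gap exceeds $7$, while the right-hand side of (2) is less than $4\log(4/3)<1.2$. So (e) needs $\bar k>k_0$.
- Let $\alpha=8$, with the fitted input $\beta^0=0$, $\sigma_0^2=5/18$. Then $\bar\beta=0$ and $\eta=-2$, so the logarithm in (2) is undefined for every $\theta$.
- Let $\alpha=4$, with the same fitted input. Then $\bar\beta=0$, $\eta=-1$ and $q=e/10<1-e^{-1/2}$. So (2) fails at $\theta=1/2$, and "for some $\theta$" cannot be strengthened to "for every $\theta$".

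## 4 Conclusions

We have obtained the convergence properties of AM by evaluating the single inequality (3) at three kinds of points: those on the current level, the previous iterate and an optimal solution. No rule for ties and no structure of the loss beyond positivity are required. Exact solution of the subproblems is required, so the analysis does not cover runs in which the integer solver is interrupted by a time limit.
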